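# Hemicontinuous pseudo-contractive maps: a counterexample in $L^\infty[0,1]$ and resolvents on weakly compact convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shih and Tan proved a fixed point theorem for pseudo-contractive maps in Hilbert space, and their proof uses only weak continuity along lines (hemicontinuity). We ask what remains of it in other Banach spaces. A bounded hemicontinuous accretive operator on $L^\infty[0,1]$ is constructed which is not $m$-accretive. Its negative is a pseudo-contractive self-map of the unit ball without approximate fixed points, although this ball has the fixed point property for non-expansive maps. For $\sigma$-finite $\mu$, such examples exist in $L^\infty(\mu)$ exactly when $\mu$ is not purely atomic. In contrast, every hemicontinuous pseudo-contractive self-map, even set-valued, of a weakly compact convex subset of any Banach space has resolvents and approximate fixed points. It has a fixed point provided the set has the fixed point property for non-expansive maps.

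*Key words and phrases.* Pseudo-contractive map, accretive operator, hemicontinuity, weak compactness, measure algebra, set-valued map, fixed point.

## 1. Introduction

Our starting point is the following case of [21], Theorem 6.

**[SHIH–TAN'S FIXED POINT THEOREM].** *Let $X$ be a non-empty bounded closed convex subset of a Hilbert space. If $f\colon X\to X$ is pseudo-contractive and continuous on each line segment of $X$, then $f$ has a fixed point.*

The variational inequalities behind this theorem ([21], Theorems 3 and 5) need only *weak* continuity on lines or, for set-valued maps, weak lower semicontinuity on lines. These conditions and pseudo-contractivity make sense in every Banach space, whereas the KKM argument depends on the inner product. This suggests a question. *If a bounded closed convex set has the fixed point property for non-expansive maps, does it have that property for pseudo-contractive maps which are weakly continuous on lines?*

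For norm continuous maps the answer is yes, by the theorems of Martin [16] and Deimling [6]. If $f$ is norm continuous on lines, then $y=x+r(f(x)-x)$ solves the resolvent equation $(1+r)y-rf(y)=x$ up to $o(r)$. This is Kobayashi's tangency condition [14], and his theory applies in every Banach space. Under weak continuity the error is only $O(r)$. The published results known to us then assume more: a uniformly convex dual and a domain with interior ([7], §13, and [5]), or reflexivity and weak-to-weak continuity on the whole space (Fitzgibbon [9]).

In Section 2 we show that the answer is negative for the unit ball of $L^\infty[0,1]$. The same example shows that the Minty–Browder surjectivity theorem fails for hemicontinuous accretive operators. We also determine the $\sigma$-finite measures for which this happens. In Sections 3 and 4 we show that the answer is positive for every weakly compact convex set, even for set-valued maps. No smoothness, separability or interior point is assumed.

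Throughout, $E$ is a real Banach space, $X\subset E$ is non-empty, closed and convex, and
$$J(h)=\{j\in E^*:\ \|j\|\le1,\ \langle j,h\rangle=\|h\|\}.$$
Set-valued maps have non-empty values. For $0\le k\le1$, a map $f\colon X\to2^E$ is *$k$-pseudo-contractive* if for all $x,y\in X$, $u\in f(x)$ and $v\in f(y)$ there is $j\in J(x-y)$ with $\langle j,u-v\rangle\le k\|x-y\|$. It is *pseudo-contractive* if this holds with $k=1$. By Kato's lemma [12], the latter is equivalent to Browder's condition [3]
$$\|x-y\|\le\|(1+r)(x-y)-r(u-v)\|\qquad(r>0).\tag{1}$$
A $k$-pseudo-contractive map satisfies, with $\kappa=1-k$ and $\lambda>0$,
$$(1+\lambda\kappa)\|x-y\|\le\|x-y+\lambda((x-u)-(y-v))\|,\qquad \kappa\|x-y\|\le\|(x-u)-(y-v)\|.\tag{2}$$
An operator $A\colon E\to E$ is *accretive* if $\|x-y\|\le\|x-y+r(Ax-Ay)\|$ for all $x,y$ and $r>0$, that is, if $I-A$ is pseudo-contractive. It is *$m$-accretive* if, in addition, every $I+rA$ is onto.

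We call $f$ *hemicontinuous* if, whenever $x,y\in X$ and a weakly open set $N$ meets $f(x)$, the set $N$ meets $f(x+s(y-x))$ for all small $s>0$. For single-valued maps this is weak continuity on segments. *Demicontinuous* means norm-to-weak continuous.

## 2. A counterexample in $L^\infty$

Our first result is the following.

**THEOREM 1.** *Let $\mu$ be Lebesgue measure on $[0,1]$ or, more generally, an atomless probability measure with homogeneous measure algebra. Let $E=L^\infty(\mu)$. There is a map $A\colon E\to E$ such that:*

(a) *$\|Ax\|\le1$ for all $x\in E$.*

(b) *On each finite-dimensional subspace, $A$ is continuous into the weak topology $\sigma(E,E^*)$.*

(c) *$A$ is accretive.*

(d) *$\|x+rAx\|=\|x\|+r$ for all $x\in E$ and $r>0$.*

*Thus $A$ is not $m$-accretive, and $f=-A$ is a hemicontinuous $0$-pseudo-contractive self-map of the closed unit ball with $\|x-f(x)\|\ge1$ everywhere.*

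The unit ball here is weak* compact, and each of its non-expansive self-maps has a fixed point by the theorem of Sine [22] and Soardi [23].

A family of non-null sets is *dense* if every non-null set contains one of its members, up to a null set. Let $\pi$ be the least cardinality of a dense family. We shall use Burke's theorem [4] that the weak density of a homogeneous measure algebra equals its density. Explicitly:

**LEMMA 1** (Burke). *Let $\mu$ be as in Theorem 1. For every family $\mathcal D$ of fewer than $\pi$ non-null sets there is a measurable set $S$ such that $D\cap S$ and $D\setminus S$ are non-null for all $D\in\mathcal D$.*

**LEMMA 2.** *The space $E$ of Theorem 1 is the union of an increasing family $(E_\alpha)_{\alpha<\pi}$ of linear subspaces with the following property. For each $\alpha$ there are pairwise disjoint non-null sets $S^+_{\alpha,n},S^-_{\alpha,n}$ $(n\in\mathbb Z)$ such that every $h\in E_\alpha$ has essential supremum $\operatorname{ess\,sup}h$ on each one of them.*

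*Proof.* First we show:

$(*)$ For any family $\mathcal D$ of fewer than $\pi$ non-null sets there are disjoint sets $S_1,S_2,\dots$, each meeting every $D\in\mathcal D$ in a non-null set.

Suppose $S_1,\dots,S_m$ have been chosen, with union $U$, so that all the sets $D\setminus U$ are non-null. Apply Lemma 1 to these sets and put $S_{m+1}=S\setminus U$. This proves $(*)$. Note that $\mu(S_m)\to0$.

The cardinal $\pi$ is infinite, and it has uncountable cofinality. Otherwise some dense family would be a union of families $\mathcal D_1,\mathcal D_2,\dots$ of cardinality less than $\pi$. By $(*)$ there would be sets $G_m$ with $\mu(G_m)<3^{-m}$ meeting every member of $\mathcal D_m$ in a non-null set. The complement of $\bigcup G_m$ would be non-null and contain no member of the dense family.

Fix a dense family $(D_\xi)_{\xi<\pi}$ in which $D_0$ is the whole space. Let $\mathcal F_\alpha$ consist of the non-null finite intersections of the sets $D_\xi$ with $\xi\le\alpha$. Then $|\mathcal F_\alpha|<\pi$. Let $E_\alpha$ be the set of all $h\in E$ such that, for each $\delta>0$, almost all of the space is covered by countably many members of $\mathcal F_\alpha$ on each of which the essential oscillation of $h$ is at most $\delta$. Taking intersections of covers shows that $E_\alpha$ is a linear subspace.

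Given $h\in E$ and $m\ge1$, take a maximal essentially disjoint family of sets $D_\xi$ on which $h$ oscillates by at most $1/m$. This family is countable, and by density it covers almost all of the space. The countably many indices used for $m=1,2,\dots$ are bounded below $\pi$. Hence $h$ belongs to some $E_\alpha$.

Finally, apply $(*)$ to $\mathcal F_\alpha$ and relabel the resulting sets as $S^\pm_{\alpha,n}$. If $h\in E_\alpha$ and $\delta>0$, then $h\ge\operatorname{ess\,sup}h-2\delta$ a.e. on some member of $\mathcal F_\alpha$. That member meets each $S^\pm_{\alpha,n}$ in a non-null set. □

*Proof of Theorem 1.* Let $H$ be a Hamel basis of $E$. For $e\in H$ let $\alpha(e)$ be the least $\alpha$ with $e\in E_\alpha$. Order $H$ linearly so that $\alpha(e)$ is non-decreasing. Choose a continuous function $\varphi\colon[0,\infty)\to[0,1]$ which equals $1$ on $[1,2]$ and vanishes outside $[1/2,4]$. For $e\in H$ and $s\in\mathbb R$ put
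$$\theta_e(s)=\sum_{n\in\mathbb Z}\varphi(2^n|s|)\Big(\mathbf 1_{S^+_{\alpha(e),n}}-\mathbf 1_{S^-_{\alpha(e),n}}\Big)\in E.$$
The sum is finite, $|\theta_e(s)|\le1$, and $\theta_e(0)=0$.

For $x=s_1e_1+\dots+s_me_m$ with $e_1<\dots<e_m$ in $H$, define
$$w_0=\mathbf 1,\qquad w_i=\big(1-|\theta_{e_i}(s_i)|\big)w_{i-1}+\theta_{e_i}(s_i),\qquad Ax=w_m.\tag{3}$$
Inserting zero coefficients does not change $w_m$, so $A$ is well defined, with $A0=\mathbf 1$. By induction $|w_i|\le1$, which gives (a).

To prove (b), identify $E$, as an algebra and a lattice, with $C(\Omega)$ for a compact space $\Omega$. Disjoint measurable sets correspond to disjoint clopen sets. Hence for fixed $\omega\in\Omega$ the function $s\mapsto\theta_e(s)(\omega)$ is either zero or $\pm\varphi(2^n|s|)$ for a single $n$. In either case it is continuous on $\mathbb R$. By (3), $(Ax)(\omega)$ is a continuous function of $(s_1,\dots,s_m)$. Bounded pointwise convergent sequences in $C(\Omega)$ converge weakly. So $A$ is continuous from the span of $e_1,\dots,e_m$ into the weak topology, and (b) follows.

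Now let $x\ne y$, and let $e$ be the largest element of $H$ which occurs in $x$ or in $y$. By symmetry we may assume that its coefficient $s$ in $x$ is non-zero. Then $x-y\in E_{\alpha(e)}$. Choose a sign $\sigma$ with $\operatorname{ess\,sup}\sigma(x-y)=\|x-y\|$, and choose $n$ with $1\le2^n|s|\le2$.

On $S=S^\sigma_{\alpha(e),n}$ we have $\theta_e(s)=\sigma$, so the last step of (3) gives $Ax=\sigma$ there. By (a), $\sigma(Ax-Ay)\ge0$ on $S$. Lemma 2 now yields
$$\|x-y+r(Ax-Ay)\|\ge\operatorname*{ess\,sup}_S\,\sigma(x-y)=\|x-y\|,$$
which is (c). With $y=0$ we have $\sigma(x+rAx)=\sigma x+r$ on $S$. Together with (a), this gives (d) for $x\ne0$. For $x=0$, (d) holds because $A0=\mathbf 1$. □

For the product measure on $[0,1]^{\omega_1}$, Burke's theorem is not needed. One may take for $E_\alpha$ $(\alpha<\omega_1)$ the functions of the coordinates below $\alpha$, and let the sets $S^\pm_{\alpha,n}$ depend only on coordinate $\alpha$.

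Atoms are the only obstruction to such examples.

**THEOREM 2.** *Let $\mu$ be a non-zero $\sigma$-finite measure, and let $B$ be the closed unit ball of $E=L^\infty(\mu)$. The following are equivalent:*

(a) *$\mu$ is purely atomic.*

(b) *Every hemicontinuous accretive operator $A\colon E\to E$ is $m$-accretive.*

(c) *Every hemicontinuous pseudo-contractive map $f\colon B\to B$ has a fixed point.*

*Proof.* Suppose that (a) fails. By Maharam's decomposition [15], there is a set of finite positive measure on which $\mu$ is atomless and homogeneous. Thus $E=E_0\oplus_\infty E_1$, where $E_0$ carries an operator $A_0$ as in Theorem 1. The operator $A(x_0,x_1)=(A_0x_0,0)$ is hemicontinuous and accretive, takes values in $B$, and satisfies $\|x+Ax\|\ge1$. Hence (b) and (c) fail.

Suppose that (a) holds, so that $E=\ell^\infty(\Gamma)$. Let $X$ be $E$ or $B$, and let $f\colon X\to X$ be hemicontinuous and pseudo-contractive. Given $x\in X$ and $r>0$, put $k=r/(1+r)$ and $g=kf+(1-k)x$. We shall find a fixed point of $g$, that is, a solution of $(1+r)y-rf(y)=x$.

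For $y,y'\in X$ and $i\in\Gamma$ we claim that
$$y_i-y_i'=\|y-y'\|\quad\text{implies}\quad g_i(y)-g_i(y')\le k\|y-y'\|.\tag{4}$$
We may assume $y\ne y'$. For $0<s<1$, let $y^s\in X$ have $i$-th coordinate $y_i$ and agree elsewhere with $(1-s)y+sy'$. Then $\|y^s-y'\|=\|y-y'\|$, and $J(y^s-y')$ consists of the $i$-th coordinate functional alone. Hence $g_i(y^s)-g_i(y')\le k\|y-y'\|$. Letting $s\to0$ along this segment proves (4).

Put $\rho=1$ if $X=B$, and $\rho=\|g(0)\|/(1-k)$ if $X=E$. For $y\in\rho B$, let $y[i,t]$ denote $y$ with its $i$-th coordinate replaced by $t$. The continuous function $t\mapsto t-g_i(y[i,t])$ is non-negative at $\rho$ and non-positive at $-\rho$. This is clear if $X=B$, and follows from (4), by comparison with $0$, if $X=E$. Choose a zero $F_i(y)\in[-\rho,\rho]$ of this function.

If $F_i(y)-F_i(y')>\|y-y'\|$, then (4) applies to $y[i,F_i(y)]$ and $y'[i,F_i(y')]$. It gives $F_i(y)-F_i(y')\le k(F_i(y)-F_i(y'))$, which is impossible. Thus $F=(F_i)$ is a non-expansive self-map of $\rho B$. It has a fixed point by [22], [23], and this point is fixed by $g$.

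Taking $X=E$ and $f=I-A$ proves (b). For $X=B$ and $r=1$, the solution $y$ is a non-expansive function of $x$ by (1). By [22], [23] that function has a fixed point, which is fixed by $f$. This proves (c). □

In particular, (b) and (c) hold for $\ell^\infty$ and fail for $L^\infty[0,1]$, although these spaces are isomorphic [19]. For related coordinatewise arguments in $\ell^\infty_n$, going back to Crandall and Liggett, see [1].

## 3. Resolvents under weak compactness

We say that a map on $X$ is *weakly compact* if it carries bounded sets into relatively weakly compact sets. Every self-map of a weakly compact set has this property.

**THEOREM 3.** *Let $X$ be a non-empty closed convex subset of a Banach space. Let $f\colon X\to2^X$ be hemicontinuous, pseudo-contractive and weakly compact. For each $x\in X$ and $r>0$ there is exactly one $y=R_rx\in X$ such that*
$$x\in(1+r)y-rf(y).$$
*The set $f(y)$ is a singleton, and $R_r\colon X\to X$ is non-expansive.*

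Such a map need not be demicontinuous, even in the plane. On $X=\{(a,b):b\ge a^2\}$, take $f=I-\frac12\nabla(a^4/b)$ with $f(0)=0$. It satisfies the hypotheses, but $f(a,a^2)\to(0,\frac12)$ as $a\to0$.

The proof rests on four lemmas and on Namioka's theorem [17]: *every non-empty subset of a weakly compact set has non-empty relatively weakly open subsets of arbitrarily small diameter.* The first lemma is a standard argument with minimal upper semicontinuous maps (cf. [20]).

**LEMMA 3.** *Let $M\subset E$ be non-empty, let $K\subset E$ be non-empty and weakly compact, and let $\varepsilon>0$. There are a non-empty relatively open set $O\subset M$ and $j\in E^*$ such that each $h\in O$ admits $j_h\in J(h)$ with $\sup_{v\in K}|\langle j_h-j,v\rangle|\le\varepsilon$.*

*Proof.* Give the dual unit ball $B^*$ its weak* topology. The graph of $J$ over $M$ is closed in $M\times B^*$. By compactness and Zorn's lemma, it contains a minimal closed set $G$ which projects onto $M$.

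Restriction to $K$ maps $B^*$ continuously onto a bounded pointwise compact subset of $C(K)$. By Grothendieck's theorem [10], this subset is weakly compact, so its weak and pointwise topologies agree. Namioka's theorem gives an open set $W\subset B^*$ such that the second coordinates of $G\cap(M\times W)$ form a non-empty set of diameter at most $\varepsilon$ in $C(K)$. Let $j$ be one of them.

The projection of $G\setminus(M\times W)$ to $M$ is closed, and by minimality it is not all of $M$. Let $O$ be its complement, and for $h\in O$ take any $j_h$ with $(h,j_h)\in G$. □

For $z\in X$, let $C(z)=\{\lambda(c-z):\lambda\ge0,\ c\in X\}$, and let $T(z)$ be the closure of this convex cone. The next lemma replaces the argument of Minty and Kato [11] which passes from hemicontinuity to demicontinuity. The difficulty is that the norm may be non-smooth at every point of $T(z)$.

**LEMMA 4.** *Let $g\colon X\to2^X$ be hemicontinuous and weakly compact. Let $z\in X$, let $z_n\to z$ in norm and $u_n\to w$ weakly, and suppose that:*

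(a) *$z-z_n\in T(z)$ and $z-u_n\in T(z)$ for all $n$.*

(b) *For all $n$, $y\in X$ and $v\in g(y)$, some $j\in J(y-z_n)$ satisfies $\langle j,v-u_n\rangle\le\|y-z_n\|$.*

*Then $g(z)=\{w\}$.*

*Proof.* Write $T=T(z)$. Let $u\in g(z)$ and $a=u-w$. Since $T$ is a weakly closed convex cone, $a=(u-z)+(z-w)\in T$. Let $K$ be a weakly compact set containing $w$, all $u_n$, and all $g(y)$ with $\|y-z\|\le1$.

Fix $\varepsilon\in(0,1)$, and apply Lemma 3 to $M=\{h\in T:\|h-a\|<\varepsilon\}$ to obtain $O$, $j$ and $j_h$. For any $h\in O$, since $u,w\in K$,
$$\langle j,a\rangle\ge\langle j_h,a\rangle-2\varepsilon\ge\|a\|-4\varepsilon.\tag{5}$$

Put $X^\circ=\{z+\theta(c-z):0\le\theta<1,\ c\in X\}$ and
$$D=\{y\in X^\circ:\ y-z\in tO\text{ for some }0<t<\varepsilon/(\|a\|+1)\}.$$
Points of $D$ lie within $\varepsilon$ of $z$. If $y\in D$ and $e\in C(z)$, then $y+se\in D$ for all small $s>0$, because $y+se\in X^\circ$ and each $tO$ is open in $T$.

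The set $O$ contains some $h\in C(z)$, and $z+th\in D$ for small $t>0$. By hemicontinuity, the set
$$V=\{v:\ v\in g(y)\text{ for some }y\in D,\ \langle j,v\rangle>\langle j,u\rangle-\varepsilon\}\subset K$$
is non-empty. Choose a weakly open set $N\subset\{v:\langle j,v\rangle>\langle j,u\rangle-\varepsilon\}$ such that $V\cap N$ is non-empty and has diameter at most $\varepsilon$. Fix $y\in D$ and $v\in g(y)\cap N$. We claim that
$$\langle j',v-u_n\rangle\le\|y-z_n\|+\varepsilon\qquad\text{for all }n\text{ and all }j'\in J(y-z_n).\tag{6}$$

Put $b=v-u_n=(v-z)+(z-u_n)\in T$, and let $e\in C(z)$. For small $s>0$ we have $y_s=y+se\in D$, and there is $v_s\in g(y_s)\cap N$. Then $\|v_s-v\|\le\varepsilon$. By (b), choose $j_s\in J(y_s-z_n)$ with $\langle j_s,v_s-u_n\rangle\le\|y_s-z_n\|$. Monotonicity of $J$ gives $\langle j',e\rangle\le\langle j_s,e\rangle$. Therefore
$$\langle j',b\rangle\le\langle j_s,b\rangle+2\|b-e\|\le\|y_s-z_n\|+\varepsilon+2\|b-e\|.$$
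Letting $s\to0$ and then $e\to b$ proves (6).

Write $y-z=th$ with $h\in O$ and $t>0$. By (a), the vectors $h_n=(y-z_n)/t$ lie in $T$. They converge to $h$, so they eventually lie in $O$. Taking $j'=j_{h_n}$ in (6) gives
$$\langle j,v-u_n\rangle\le\|y-z_n\|+3\varepsilon.$$
In the limit, $\langle j,v-w\rangle\le4\varepsilon$, and so $\langle j,a\rangle\le5\varepsilon$. By (5), $\|a\|\le9\varepsilon$. Hence $u=w$. □

For a convex function $\tau$, write $\tau'(y;h)=\lim_{t\downarrow0}(\tau(y+th)-\tau(y))/t$. The function in the next lemma plays the role of the distance to a fixed point which is not yet known to exist.

**LEMMA 5.** *Let $Y\subset E$ be non-empty, and let $g\colon Y\to E$ be $k$-pseudo-contractive with $\kappa=1-k>0$. There is a convex $1$-Lipschitz function $\tau\colon E\to[0,\infty)$ such that*
$$\|x-x'\|\le\tau(x)+\tau(x')\quad(x,x'\in E),\qquad\tau'(y;y-g(y))\ge\kappa\tau(y)\quad(y\in Y).\tag{7}$$

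*Proof.* Embed $E$ linearly and isometrically in some $\ell^\infty(\Gamma)$, and put $A=I-g$. For $\lambda>0$, the map $y+\lambda Ay\mapsto y$ is well defined and $(1+\lambda\kappa)^{-1}$-Lipschitz, by (2). McShane's extension theorem, applied in each coordinate, extends it to a self-map of $\ell^\infty(\Gamma)$ with the same constant. Let $x_\lambda$ be the fixed point of this extension, and put $\tau_\lambda(x)=\|x-x_\lambda\|$. Then
$$(1+\lambda\kappa)\tau_\lambda(y)\le\tau_\lambda(y+\lambda Ay)\qquad(y\in Y).$$
It follows that $\tau_\lambda(y)\le\|Ay\|/\kappa$. By convexity, it also follows that $\tau_\lambda(y+sAy)\ge(1+s\kappa)\tau_\lambda(y)$ for all $s\ge\lambda$.

The functions $\tau_\lambda$ are $1$-Lipschitz and bounded at one point uniformly in $\lambda$. Their pointwise limit along an ultrafilter converging to $\lambda=0$ has the required properties. □

The following lemma uses Ekeland's principle [8] in the manner of Brøndsted and Rockafellar [2].

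**LEMMA 6.** *Let $Y\subset E$ be non-empty, closed and convex. If $g\colon Y\to Y$ is demicontinuous, weakly compact and $k$-pseudo-contractive with $k<1$, then $g$ has a fixed point.*

*Proof.* Take $\tau$ and $\kappa$ from Lemma 5, and put $d(y)=g(y)-y$. We first prove that
$$\tau'(y;d(y))\le-\kappa\tau(y)\qquad\text{for all }y\in Y.\tag{8}$$
If not, then for some $\varepsilon,m>0$ the set
$$Z=\{y\in Y:\ \|y\|<m,\ \tau'(y;d(y))>-\kappa\tau(y)+\varepsilon\}$$
is non-empty. Choose a weakly open set $N$ such that $g(Z)\cap N$ is non-empty and has diameter at most $\varepsilon/2$. Fix $z\in Z$ with $g(z)\in N$. Put $h=d(z)$, and choose a subgradient $j$ of $\tau$ at $z$ with $\langle j,h\rangle=\tau'(z;h)$.

The function $\psi(y)=\tau(y)-\tau(z)-\langle j,y-z\rangle$ is non-negative, and $\psi(z+th)=o(t)$ as $t\downarrow0$. With $t_n=1/n$, choose positive $\delta_n\to0$ such that $\psi(z+t_nh)\le\delta_n^2t_n$. Ekeland's principle gives $p_n\in Y$ with
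$$\|p_n-z-t_nh\|\le\delta_nt_n,\qquad\psi(y)\ge\psi(p_n)-\delta_n\|y-p_n\|\quad(y\in Y).$$
Taking $y=p_n+sd(p_n)$ and letting $s\downarrow0$, we get
$$\tau'(p_n;d(p_n))\ge\langle j,d(p_n)\rangle-\delta_n\|d(p_n)\|.$$
Since $p_n\to z$ and $d(p_n)\to h$ weakly, the right side tends to $\langle j,h\rangle>-\kappa\tau(z)+\varepsilon$. Thus, for large $n$, we have $p_n\in Z$ and $g(p_n)\in N$, whence $\|g(p_n)-g(z)\|\le\varepsilon/2$.

Consequently $(z-p_n)/t_n=-d(p_n)+e_n$ with $\limsup\|e_n\|\le\varepsilon/2$. By convexity and (7),
$$\langle j,z-p_n\rangle\ge\tau(z)-\tau(p_n)\ge\tau'(p_n;z-p_n)\ge t_n\big(\kappa\tau(p_n)-\|e_n\|\big).$$
Dividing by $t_n$ and passing to the limit gives $\langle j,h\rangle\le-\kappa\tau(z)+\varepsilon/2$, a contradiction. This proves (8).

Fix $y_0\in Y$. By (7), the set $\{y\in Y:\tau(y)\le\tau(y_0)\}$ is bounded, so $\|d\|\le L$ on it for some $L$. For each $\delta>0$, Ekeland's principle gives a point $y$ of this set which minimizes $\tau+\delta\|\cdot-y\|$ on $Y$. By (8),
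$$-\delta L\le\tau'(y;d(y))\le-\kappa\tau(y).$$
Hence $\inf_Y\tau=0$. By (7), a minimizing sequence converges to some $\hat y\in Y$, and $\tau=\|\cdot-\hat y\|$. Now (8) at $\hat y$ reads $\|d(\hat y)\|\le0$. □

*Proof of Theorem 3.* Uniqueness and non-expansiveness follow from (1). Put $k=r/(1+r)$ and $g=kf+(1-k)x$. Then $g\colon X\to2^X$ is hemicontinuous, weakly compact and $k$-pseudo-contractive. It suffices to find $z$ with $g(z)=\{z\}$.

Choose $u(y)\in g(y)$ for each $y\in X$. Let $Q=\{q_1,q_2,\dots\}\subset X$ be a non-empty countable set which is closed under $u$ and under rational convex combinations. Its closure $X_0$ is convex. Choose $\lambda_m>0$ with $\sum\lambda_m=1$ and $\sum\lambda_m\|q_m\|<\infty$, and set
$$x_0=\sum_m\lambda_mq_m,\qquad Y_\varepsilon=(1-\varepsilon)X_0+\varepsilon x_0\quad(0<\varepsilon<1).$$
Each $Y_\varepsilon$ is a closed convex subset of $X_0$ containing $x_0$.

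(i) *If $z\in Y_\varepsilon$, then $z-X_0\subset T(z)$.* For each $m$ we can write $z=\theta q_m+(1-\theta)c$ with $\theta=\varepsilon\lambda_m$ and $c\in X_0$. Then $z-q_m=\theta^{-1}(1-\theta)(c-z)\in C(z)$. The assertion follows by taking closures.

(ii) *On $Y_\varepsilon$ the map $g$ is single-valued and demicontinuous, with values in $X_0$.* Let $z\in Y_\varepsilon$, let $z_n\in X_0$ converge to $z$, and let $u_n\in g(z_n)\cap X_0$. Every subsequence of $(u_n)$ has a further subsequence converging weakly to some $w\in X_0$. By (i) and Lemma 4, $g(z)=\{w\}$. Apply this first with $z_n\in Q$ and $u_n=u(z_n)$, to see that $g(z)$ is a single point of $X_0$. Then apply it with $z_n\in Y_\varepsilon$ to obtain demicontinuity.

(iii) By (ii), $g_\varepsilon=(1-\varepsilon)g+\varepsilon x_0$ maps $Y_\varepsilon$ into itself and satisfies the hypotheses of Lemma 6. Let $y_\varepsilon$ be its fixed point. Applying (2) to $g_\varepsilon$, we get
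$$(1-k)\|y_\varepsilon-x_0\|\le\|x_0-g(x_0)\|.$$
Hence $y_\varepsilon$ and $g(y_\varepsilon)$ remain bounded, and
$$y_\varepsilon-g(y_\varepsilon)=\varepsilon(x_0-g(y_\varepsilon))\to0\qquad(\varepsilon\to0).$$
By (2), applied to $g$, the points $y_\varepsilon$ converge in norm to some $z\in X$. Then $g(y_\varepsilon)\to z$ as well.

(iv) Let $y\in X$ and $v\in g(y)$. Choose $j_\varepsilon\in J(y-y_\varepsilon)$ with $\langle j_\varepsilon,v-g(y_\varepsilon)\rangle\le\|y-y_\varepsilon\|$. A weak* cluster point $j$ of $(j_\varepsilon)$ as $\varepsilon\to0$ lies in $J(y-z)$ and satisfies $\langle j,v-z\rangle\le\|y-z\|$. Lemma 4, with $z_n=u_n=w=z$, now gives $g(z)=\{z\}$. □

## 4. Fixed point theorems

We can now answer the question of Section 1 for weakly compact sets.

**THEOREM 4.** *Let $X$ be a non-empty weakly compact convex subset of a Banach space, and let $f\colon X\to2^X$ be hemicontinuous and pseudo-contractive. Then*
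$$\inf\{\|y-u\|:\ y\in X,\ u\in f(y)\}=0.$$
*If every non-expansive self-map of $X$ has a fixed point, then $f(\hat y)=\{\hat y\}$ for some $\hat y\in X$.*

*Proof.* Fix $x\in X$. If $y=R_rx$ and $f(y)=\{u\}$, then $\|y-u\|=\|x-y\|/r\le\operatorname{diam}X/r$. This proves the first assertion. For the second, take a fixed point $\hat y$ of $R_1$. The sole element $u$ of $f(\hat y)$ satisfies $2\hat y-u=\hat y$. □

Non-expansive maps are hemicontinuous and pseudo-contractive. So the two fixed point properties are equivalent on weakly compact convex sets. By Theorem 1, weak compactness cannot be replaced by weak* compactness in either assertion of Theorem 4. For single-valued maps in Hilbert space, Theorem 4 contains the theorem quoted in Section 1.

There is also a version for unbounded sets.

**THEOREM 5.** *Let $X$ be a non-empty closed convex subset of a reflexive Banach space. Assume that each non-empty bounded closed convex subset of $X$ has the fixed point property for non-expansive maps. Let $f\colon X\to2^X$ be hemicontinuous, pseudo-contractive and bounded on bounded sets. Suppose there are a bounded set $K$ and a point $y_0\in X$ such that each $x\in X\setminus K$ admits $u\in f(x)$ and $j\in J(x-y_0)$ with $\langle j,x-u\rangle>0$. Then $f(\hat y)=\{\hat y\}$ for some $\hat y\in X\cap K$.*

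*Proof.* Theorem 3 applies. Let $y_n=R_ny_0$ and $f(y_n)=\{u_n\}$. Since $y_n-u_n=(y_0-y_n)/n$, we have $\langle j,y_n-u_n\rangle\le0$ for every $j\in J(y_n-y_0)$. Hence $y_n\in K$, and so $y_n-u_n\to0$. By (1),
$$\|y_n-R_1y_n\|\le\|(2y_n-u_n)-y_n\|\to0.$$
The set $\{x\in X:\limsup\|x-y_n\|\le\operatorname{diam}K\}$ is therefore invariant under $R_1$. It is non-empty, bounded, closed and convex, so it contains a fixed point $\hat y$ of $R_1$. Then $f(\hat y)=\{\hat y\}$, and the hypothesis on $X\setminus K$ forces $\hat y\in K$. □

The fixed point hypothesis in Theorems 4 and 5 holds under normal structure, by Kirk's theorem [13], and hence in all uniformly convex spaces. According to the recent preprint [18], it holds in every reflexive space. None of the proofs above uses that preprint.

Theorem 5 assumes that $f$ is bounded on bounded sets. The Hilbert space argument of [21] does not need this, and we have not removed it. Finally, the coercivity inequality in [21], Theorems 6 and 7, is printed with the sign opposite to ours. The map $f(x)=x+1$ on $[0,\infty)$, with $K=\{0\}$, shows that the printed sign has to be reversed.
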